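\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\en}[1]{|\mkern-2mu|\mkern-2mu| #1 |\mkern-2mu|\mkern-2mu|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\iseg}[1]{\llbracket #1\rrbracket}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\def\rset{\mathbb{R}}\def\gset{\mathbb{G}}\def\one{\mathbf{1}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}\def\bE{\mathbf{E}}
\def\bF{\mathbf{F}}\def\bL{\mathbf{L}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
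\def\cI{\mathcal{I}}\def\cJ{\mathcal{J}}\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}\def\cZ{\mathcal{Z}}

\begin{document}

\title{Global minimization of smooth non-negative tensor factorization
criteria at arbitrary missing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothness penalties are a standard remedy for missing entries in
non-negative tensor factorization. They are known to restore the existence
of a global optimum, but the algorithms in use are local. We show that they
also make this optimum approximable. We attach a condition number $\kappa$
to the mask and the penalty. For fixed order, rank, $\kappa$ and
$\varepsilon$, a deterministic polynomial time algorithm returns
non-negative factors of the prescribed rank whose criterion is within a
factor $1+\varepsilon$ of the global minimum, up to an inverse polynomial
additive term. Nothing is assumed on the data, and $\kappa$ can stay bounded
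while the missing rate tends to one. For an image with a fixed quadratic
variation penalty, one observed pixel in each $h\times h$ patch is enough,
however large $h$ is, and the additive term disappears for integer pixel
values. Both the penalty and the condition on the mask are needed: without
either one, the problem is NP-hard to approximate within a factor almost
linear in the number of pixels.
\end{abstract}

\begin{IEEEkeywords}
Non-negative tensor factorization, missing entries, smoothness penalty,
global optimization, approximation scheme, image completion.
\end{IEEEkeywords}

\section{Introduction}
Low rank models for multi-way arrays are used throughout signal processing
and data analysis \cite{KoBa}. The arrays met in practice are often
incomplete, and the factors are then fitted to the observed entries with the
help of prior information. Non-negativity and smoothness are two common
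priors, and the second is remarkably effective on images in which nearly all
the pixels are missing \cite{YZC}. The resulting criteria are not convex,
and their theory has concentrated on whether a minimizer exists. Lim and
Comon \cite{LC} proved that non-negativity guarantees this for complete
data. Durand, Roueff, Jicquel and Paul \cite{DRJP} treated non-negative
tensor factorization (NTF) with missing entries, and showed that a smoothness
penalty restores coercivity under a mild condition on the mask. Behind
these results lies the question of whether the optimum can be reached.
Missing entries are an obstacle here too, since they make low rank fitting
intractable already for very small ranks \cite{Peeters,GG}.

In this paper, we show that smoothness also compensates for missing entries
in this computational sense. The result is easiest to state for an image
with integer pixel values. Fix the rank, an accuracy $\varepsilon>0$ and a
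penalty weight $\alpha>0$. Cut the image into $h\times h$ patches and assume
that each patch contains one or two observed pixels, at arbitrary positions.
Then the criterion of \cite{DRJP} can be minimized within a factor
$1+\varepsilon$ in polynomial time, with a polynomial that does not depend
on $h$. For $\alpha=0$, the same class of masks gives an inapproximable
problem. The general theorem covers tensors of any order, real weights,
unpenalized modes and spline penalties. Its running time is governed by a
single condition number, and the dependence on this number is optimal up to
a polynomial in the exponent.

\subsection{Related work}
Factorizations of incomplete tensors are usually computed by alternating
least squares or by gradient methods \cite{Acar,YZC,DRJP}, with no guarantee
of global optimality. Recovery guarantees such as \cite{BM} require a random
mask and a low rank model for the data. We are concerned with arbitrary
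data, for which the known results are of two kinds.

The first kind deals with non-negativity for complete data. Exact
non-negative factorizations of fixed rank can be found in polynomial time
for matrices \cite{AGKM,Moitra}, and certified for tensors \cite{WY}, while
best approximation is strongly NP-hard in rank two \cite{Vandaele}. If the
optimal relative error in rank $R$ is $\delta$, the approximation algorithm
of \cite{AGKM} achieves $O(\delta^{1/2}R^{1/4})$.

The second kind deals with weights for signed factors. The problem is
NP-hard in rank one \cite{GG}, and completion is as hard as graph coloring
\cite{Peeters,HMRW}. Relative error schemes are known when the weights have
low rank, low statistical dimension or few distinct slices
\cite{RSW,Ban,BWZ,SWZ}. The masks described above have no such structure in
general. Other methods inflate the rank and incur an additive error
proportional to the squared norm of the data \cite{BRW,MMW}. To our
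knowledge, no algorithm with a global guarantee was known for the criteria
of \cite{DRJP}.

We borrow several tools. Guessing a short summary of the unknown factors,
one mode after another, comes from \cite{RSW,Ban,SWZ}. Our summaries use
Maurey's sampling argument \cite{Pisier} with length-squared probabilities
\cite{FKV}, inside a proximal gradient method \cite{Nesterov}. The bound on
the weight of a cell in Lemma~\ref{lem:windows} is the classical necessary
condition for a trace inequality \cite{Mazya}, and our hardness proof starts
from the coloring instance of \cite{Peeters}. The main new step is
Lemma~\ref{lem:sampling}. A fiber of a sparse mask contains almost no
observation, so sampling fibers fails. We sample bundles of fibers instead,
with a width adapted to the smoothness of each component, and we control the
interaction between components whose widths are arbitrarily far apart.

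\subsection{Notation}
Tensors of order $N\geq2$ are indexed by $\cI=\prod_{n=1}^N\iseg{1,I_n}$. We
write $\circ$ and $\circledast$ for the outer and entrywise products, and
$\ps{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean scalar product and
norm of vectors, matrices and tensors. The vector of successive differences
of $a$ is $\nabla a$, so that $\norm{a}_{{\rm TV},2}=\norm{\nabla a}$. A
\emph{box} is a product of integer intervals, $\one_T$ is the indicator of a
set $T$, and $|T|$ is its cardinality. We set $|v|_T=\max_{i\in T}|v_i|$ and
$\osc_T(v)=\max_Tv-\min_Tv$.

The weight tensor $\bW$ is non-negative, vanishes at the missing entries and
has largest entry $1$. We put $w=\bW\circledast\bW$,
$w(Q)=\sum_{i\in Q}w_i$ and $\ps{\bY}{\bY'}_{\bW}=\ps{w\circledast\bY}{\bY'}$,
with associated semi-norm $\norm{\cdot}_{\bW}$. When a mode $n$ is singled
out, $\cJ$ is the grid of the other modes and tensors are viewed as
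$I_n\times|\cJ|$ matrices. Thus $\bY z\in\rset^{I_n}$ for $z\in\rset^{\cJ}$.
The letter $C$ denotes constants, at least $1$, which depend only on $N$ and
may change from line to line.

Section~\ref{sec:losses} presents the criterion and the algorithm.
Section~\ref{sec:main} states the main results, and Section~\ref{sec:images}
applies them to images. All the proofs are in Section~\ref{sec:proofs}.

\section{Loss and optimization algorithm}\label{sec:losses}
A \emph{factorization} is a family $\bA=(\bA^{(1)},\dots,\bA^{(N)})$ of
matrices $\bA^{(n)}\in\rset_+^{I_n\times R}$ with columns $a^{(n)}_r$. Its
components are $\bU_r=a_r^{(1)}\circ\cdots\circ a_r^{(N)}$, and their sum is
denoted by $\bY_{\bA}$. Each mode has a penalty weight $\alpha_n\geq0$, an
order $s_n\in\{1,2\}$ and a quadratic semi-norm $\mu_n$ such that
\begin{equation}\label{eq:mu}
\norm{\nabla^{s_n}a}^2\leq\mu_n^2(a)\leq3\norm{\nabla^{s_n}a}^2 .
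\end{equation}
The quadratic variation $\norm{\cdot}_{{\rm TV},2}$ satisfies \eqref{eq:mu}
with $s_n=1$. The natural cubic spline semi-norm with equispaced knots
satisfies it with $s_n=2$, after a scaling that we absorb in $\alpha_n$.
Indeed, its square is then $(\nabla^2a)^\top\mathbf{T}^{-1}\nabla^2a$, where
$\mathbf{T}$ is tridiagonal with entries $1/6,2/3,1/6$
\cite[Section~2.1]{GS}. A mode is \emph{penalized} if $\alpha_n>0$, and we
take $s_n=1$ for the other modes.

Write $q_n(a)=\alpha_n\mu_n^2(a)=a^\top\bL_na$. Let $q(\bY)$ be the sum,
over all $n$, of the values of $q_n$ on the mode-$n$ fibers of $\bY$. We
study the criterion
\begin{equation}\label{eq:f}
f(\bA)=\norm{\bX-\bY_{\bA}}_{\bW}^2+\sum_{r=1}^Rq(\bU_r),\qquad
q(\bU_r)=\sum_{n=1}^Nq_n(a_r^{(n)})\prod_{n'\neq n}\norm{a_r^{(n')}}^2 ,
\end{equation}
and its infimum $f_*$. This is the criterion of \cite{DRJP} with Euclidean
normalization and exponents $d=p=2$, the choice made in all the experiments
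of that paper. The inputs $\bX$, $\bW$, $\alpha_n$ and $\bL_n$ are rational,
with total bit length $b$. Leaving aside the trivial case $f(0)=0$, we scale
$\bX$ so that $1/4<f(0)=\norm{\bX}_{\bW}^2\leq1$.

The algorithm is a local search with a neighborhood of polynomial size. An
alternating method would update one factor with the others fixed at their
current values. We list instead candidate updates for \emph{all} relevant
values of the other factors.

For a non-negative matrix $\bF$, let $\widehat\bF$ be obtained by dividing
each non-zero column by its largest entry. The \emph{$n$-normal form} of
$\bA$ applies this operation to every factor but the $n$-th, and multiplies
$a_r^{(n)}$ by $\prod_{n'\neq n}\norm{a_r^{(n')}}_\infty$. It has the same
components as $\bA$. Fix integers $K,S,H$ and a finite grid
$\gset\subset\mathbb{Q}$. Given a factorization $\bB$ in $n$-normal form and
a matrix $\bF\in[0,K]^{I_n\times R}$, the \emph{dictionary} consists of the
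vectors
\begin{equation}\label{eq:dict}
u,\qquad \bL_nu,\qquad u\circledast(w\one_T),\qquad
\bigl(w\circledast(\bX-\bY_{\bB})\bigr)\one_T ,
\end{equation}
where $u$ is a column of $\bF$ or of $\bB^{(n)}$ and $T\subset\cJ$ is a box.
A \emph{model} is a convex quadratic function
\begin{equation}\label{eq:model}
\bF'\mapsto\tr(\bF'\Omega\bF'^\top)+\tr(\bF'^\top\bL_n\bF'\Omega')
-2\ps{\bV}{\bF'} .
\end{equation}
Here $\Omega,\Omega'\in\gset^{R\times R}$ are positive semi-definite, and
each column of $\bV$ is a combination of at most $S$ dictionary vectors with
coefficients in $\gset$. For each model, we compute one minimizer on
$[0,K]^{I_n\times R}$ and round it down to $\gset$. The resulting matrices
are the \emph{children} of $\bF$. The list $\cL_n(\bB)$ contains the
descendants of the zero matrix over $H$ generations.

\begin{algorithm}
\caption{Local search over lists of factors}\label{alg:main}
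\begin{algorithmic}
\REQUIRE $\bX$, $\bW$, $\bL_1,\dots,\bL_N$, $R$, $\tau$ and the parameters
$K,S,H,\gset$
\STATE $\bB\leftarrow0$
\REPEAT
\STATE For each $n$, build $\cL_n(\bB)$ from the $n$-normal form of $\bB$
\STATE $\bB\leftarrow$ a minimizer of $f$ among $\bB$ and all
$(\widehat\bF_1,\dots,\widehat\bF_{N-1},\bF_N)$ with $\bF_n\in\cL_n(\bB)$
\UNTIL{$f(\bB)\leq\tau f(0)$ or $\lceil\log_2(1/\tau)\rceil$ iterations are done}
\RETURN $\bB$
\end{algorithmic}
\end{algorithm}

\section{Approximation of the global optimum for the weighted NTF}\label{sec:main}
The following definition measures how close the mask is to a uniform weight
once the penalty has been added to both.

\begin{definition}
The \emph{coercivity constant}, the \emph{energy} and the \emph{condition
number} are
\[
\rho=\inf_{\bD}\frac{\norm{\bD}_{\bW}^2+q(\bD)}{\norm{\bD}^2},\qquad
\en{\bY}^2=\rho\norm{\bY}^2+q(\bY),\qquad
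\kappa=1\vee\sup_{\bU}\frac{\norm{\bU}_{\bW}^2}{\en{\bU}^2},
\]
where $\bD$ ranges over the non-zero differences $\bY_{\bA}-\bY_{\bA'}$ and
$\bU$ over the non-negative tensors of rank one. We set $\kappa=\infty$ if
$\rho=0$.
\end{definition}

These quantities do not depend on $\bX$. We always have $\kappa\leq1/\rho$,
and $\rho$ is at least the smallest eigenvalue of the quadratic form
$\norm{\cdot}_{\bW}^2+q$, which gives a computable bound. The proof of
coercivity in \cite{DRJP} rests on the positivity of
\[
\eta=\inf_{\bU}\frac{\norm{\bU}_{\bW}^2+q(\bU)}{\norm{\bU}^2}.
\]
As in that paper, a \emph{cylinder} is a subset of $\cI$ obtained by fixing
the indices of all the unpenalized modes. We also need a local version. Cut
each penalized mode into intervals with lengths between $h$ and $2h$, and
each other mode into singletons. The products of these pieces are the
\emph{$h$-patches}.

\begin{lemma}\label{lem:kappa}
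Assume that $s_n=1$ for all $n$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:eta} We have $\eta^2/C\leq\rho\leq\eta$, hence
$\kappa\leq C/\eta^2$. Moreover, $\kappa<\infty$ if and only if no cylinder
is entirely missing.
\item\label{it:patch} Suppose that at least two modes are penalized, that
their weights and those of any other penalized modes are at least
$\alpha>0$, and that, for some $h$, every $h$-patch $Q$ satisfies
$0<m\leq w(Q)\leq\beta m$. Then
\[
\kappa\leq CR^N\beta\,(1+m/\alpha).
\]
\end{enumerate}
\end{lemma}

The bound in \ref{it:patch} involves neither $h$ nor the dimensions, so it
is compatible with any missing rate. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1]$ and $\tau\in(0,1)$, and assume that the condition
number is at most a given integer $\kappa$. For suitable parameters and for
every $\bX$, Algorithm~\ref{alg:main} returns a rational factorization $\bB$
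with $R$ non-negative components such that
\begin{equation}\label{eq:guarantee}
f(\bB)\leq(1+\varepsilon)f_*+\tau\norm{\bX}_{\bW}^2 .
\end{equation}
Its running time is at most
\begin{equation}\label{eq:time}
b^C\left(\frac{|\cI|\,(2+\max_n\alpha_n)}{\tau}\right)^{(2R\kappa/\varepsilon)^C}.
\end{equation}
\end{theorem}

Since \eqref{eq:time} is polynomial in $1/\tau$, the additive term can be
made smaller than any inverse polynomial. For first order penalties,
Lemma~\ref{lem:kappa}\ref{it:eta} shows that $\kappa$ is finite exactly
under the cylinder condition of \cite{DRJP}, and that the constant $\eta$
which gives existence also bounds the complexity.

For splines, the cylinder condition does not suffice, because the
admissibility condition asserted for them in \cite[Lemma~III.1]{DRJP} fails.
The ramp $a_i=i-1$ is non-negative, has no curvature and vanishes at $i=1$,
so a mask contained in $\{i_n=1\}$ gives $\eta=0$. We do not use that lemma.

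The next theorem shows that neither the penalty nor a quantitative condition
on the mask can be dropped.

\begin{theorem}\label{thm:hard}
Let $N=2$, $R=3$, $\mu_1=\mu_2=\norm{\cdot}_{{\rm TV},2}$ and
$\alpha_1=\alpha_2=\alpha$, let $\bX$ and $\bW$ be square and binary, and
fix $\gamma\in(0,1)$. Finding $\bA$ such that
\begin{equation}\label{eq:hard}
f(\bA)\leq|\cI|^{1-\gamma}f_*+|\cI|^{-\gamma}\norm{\bX}_{\bW}^2
\end{equation}
is NP-hard in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item\label{it:h1} We have $\alpha=0$, and the grid is tiled by $2\times2$
squares which each contain one or two observed entries.
\item\label{it:h2} The weight $\alpha>0$ is fixed and the mask is arbitrary.
\end{enumerate}
Moreover, under the exponential time hypothesis, the exponent in
\eqref{eq:time} cannot be replaced by $O(\kappa^{1/5})$, even for $N=2$,
$R=3$ and $\varepsilon=1$.
\end{theorem}

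The masks of \ref{it:h1} have a bounded condition number as soon as $\alpha$
is a positive constant. In \ref{it:h2}, the cylinder condition holds and an
optimum exists, but it cannot be approached efficiently.

\section{Application to image completion}\label{sec:images}
Grey level images, color images and videos have at least two penalized modes
and at most one unpenalized mode. Their entries are integers, and this
removes the additive term from \eqref{eq:guarantee}.

\begin{corollary}\label{cor:images}
Suppose that at least two modes, and all the modes except possibly one,
carry the penalty $\alpha\norm{\cdot}_{{\rm TV},2}^2$ with $\alpha>0$, the
remaining mode being unpenalized. Let $\bW$ be binary and let $\bX$ take its
values in $\iseg{0,V}$ with $V\geq1$. Assume that, for some $h$, every
$h$-patch contains between $m\geq1$ and $\beta m$ observed entries. Then a
factorization with $f(\bB)\leq(1+\varepsilon)f_*$ can be computed in time
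\[
b^C\bigl(|\cI|\,V\,(2+\alpha)\bigr)^{(2R\beta(1+m/\alpha)/\varepsilon)^C}.
\]
\end{corollary}

Consider three kinds of masks for a color image, with $R$ and $\varepsilon$
fixed.

\subsubsection{Scribbles}
If no $h$-patch is entirely missing, we may take $m=1$ and $\beta=4h^2$. The
running time is polynomial for fixed $h$ and $\alpha$.

\subsubsection{Regular or jittered subsampling}
If one pixel is kept in each patch, then $m=\beta=1$. For fixed $\alpha$,
the same polynomial bound holds for every $h$, although the observed
fraction is at most $h^{-2}$. For large $h$, it may happen that no two
observed pixels share a row or a column.

\subsubsection{Uniformly missing pixels}
Suppose that the pixels are observed independently with probability $p$. Let
$h$ be the smallest integer with $ph^2\geq C\log|\cI|$, and assume that both
sides of the image are at least $h$. By Chernoff's inequality, the
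hypothesis holds with high probability for $\beta=16$ and $m=O(\log|\cI|)$.
Whatever the value of $p$, the running time is then quasi-polynomial for
fixed $\alpha$, and polynomial for $\log|\cI|\leq\alpha\leq|\cI|^{O(1)}$.

\section{Conclusion}
The penalty which gives smooth NTF with missing entries a global optimum
also makes this optimum approximable, for arbitrary data and without
increasing the rank. What matters is how evenly the observations are spread
at the scale of the penalty, and their proportion may be arbitrarily small.
This is a statement about complexity: the exponent in \eqref{eq:time} is far
too large for practical use, and we report no experiments. We have not
treated non-quadratic penalties or splines with irregular knots, and we do
not know whether uniformly random masks with fixed $\alpha$ can be handled
in polynomial time.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminary results}
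Assume that the condition number is at most $\kappa<\infty$. Testing the
definitions of $\rho$ and $\kappa$ on the constant tensor gives
\begin{equation}\label{eq:rho}
(\kappa|\cI|)^{-1}\leq\rho\leq1 .
\end{equation}
For $\bD=\bY_{\bA}-\bY_{\bA'}$, we have
$\en{\bD}^2\leq\norm{\bD}_{\bW}^2+2q(\bD)$. Since
$q(\bY_{\bA})\leq R\sum_rq(\bU_r)$, it follows that
\begin{equation}\label{eq:dist}
\en{\bY_{\bA}-\bY_{\bA'}}^2\leq4R\,\bigl(f(\bA)+f(\bA')\bigr).
\end{equation}
Set $K=\lceil(12R\kappa|\cI|)^{1/2}\rceil$. If $f(\bA)\leq2$, then
\eqref{eq:rho} and \eqref{eq:dist} with $\bA'=0$ give
$\norm{\bY_{\bA}}\leq K$. As $0\leq\bU_r\leq\bY_{\bA}$, we obtain
\begin{equation}\label{eq:box}
f(\bA)\leq2\ \text{ and $\bA$ in $n$-normal form}\quad\Longrightarrow\quad
\bA^{(n)}\in[0,K]^{I_n\times R}.
\end{equation}
In particular, $f_*$ is attained.

We now define the scales at which fibers are bundled. Starting from
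$\iseg{1,I_n}$, split every interval that is not a singleton into two
intervals whose lengths differ by at most one, and iterate. Within each
generation, the lengths differ by at most one. For $t>0$, put
$h_n(t)=(\alpha_n/t)^{1/(2s_n)}$. The \emph{$t$-windows} of mode $n$ are the
intervals of the first generation in which all the lengths are at most
$1\vee h_n(t)$. Hence every $t$-window $J$ satisfies
\begin{equation}\label{eq:length}
|J|\leq1\vee h_n(t),\qquad\text{and}\qquad
|J|\geq h_n(t)/4\ \text{ unless }J=\iseg{1,I_n}.
\end{equation}
Products of $t$-windows, in $\cI$ or in $\cJ$, are called \emph{$t$-cells}.
The partitions are nested and become finer as $t$ increases. For
$v\in\rset^{I_n}$, define
\[
\norm{v}_t^2=\norm{v}^2+q_n(v)/t,\qquad [v]_t^2=\sum_J|J|\,|v|_J^2 ,
\]
where $J$ ranges over the $t$-windows. The norm $[\cdot]_t$ is defined on
tensors in the same way, with cells in place of windows. It is
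multiplicative on outer products.

\begin{lemma}\label{lem:windows}
Let $\bar v$ be obtained by averaging $v\in\rset^{I_n}$ over the intervals
lying $k\geq0$ generations below the $t$-windows. Then
\begin{equation}\label{eq:sobolev}
[\bar v]_t\leq[v]_t\leq C\norm{v}_t,\qquad
[v-\bar v]_t\leq C2^{-k/2}\norm{v}_t .
\end{equation}
If $t\geq\rho$, then, for every $t$-cell $Q\subset\cI$ and every tensor
$\bY$,
\begin{equation}\label{eq:trace}
w(Q)\leq C\kappa t|Q|,\qquad\norm{\bY}_{\bW}^2\leq C\kappa t\,[\bY]_t^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $J$ be a window of length $\ell\geq2$, so that $\ell\leq h_n(t)$, and
let $u$ be the restriction of $v$ to $J$. We claim that
\begin{equation}\label{eq:interp}
\ell^2\norm{\nabla u}^2\leq
C\bigl(\norm{u}^2+\ell^{2s_n}\norm{\nabla^{s_n}u}^2\bigr).
\end{equation}
Only the case $s_n=2$ needs a proof. Let $x$ be the first entry of
$\nabla u$ and put $y=\sqrt\ell\norm{\nabla^2u}$. Every entry of $\nabla u$
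is within $y$ of $x$. Thus $u$ is entrywise within $\ell y$ of an affine
sequence with slope $x$, whose squared norm is at least
$x^2\ell(\ell^2-1)/12\geq x^2\ell^3/16$. Therefore
$\ell^3x^2\leq32(\norm{u}^2+\ell^3y^2)$. Together with
$\ell^2\norm{\nabla u}^2\leq2\ell^3(x^2+y^2)$, this proves
\eqref{eq:interp}.

An interval $J'$ lying $k$ generations below $J$ has $|J'|-1\leq2^{-k}\ell$,
so $\osc_{J'}(v)^2\leq2^{-k}\ell\norm{\nabla u}^2$. Hence
$|J|\,|v-\bar v|_J^2\leq2^{-k}\ell^2\norm{\nabla u}^2$. Summing over $J$ with
\eqref{eq:interp} and \eqref{eq:mu} gives the last bound in
\eqref{eq:sobolev}. The bound on $[v]_t$ follows from the case $k=0$, where
$[\bar v]_t=\norm{\bar v}\leq\norm{v}$. The inequality
$[\bar v]_t\leq[v]_t$ is clear.

Let $Q=\prod_nJ_n$. Fix a twice continuously differentiable function
$\chi:\rset\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.
If $J_n=\iseg{1,I_n}$, let $v_n=\one$. Otherwise, pick $i_0\in J_n$ and let
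$v_n$ have entries $\chi((i-i_0)/|J_n|)$. Then $\norm{v_n}^2\leq C|J_n|$ and
$\norm{\nabla^{s_n}v_n}^2\leq C|J_n|^{1-2s_n}$. By \eqref{eq:mu} and
\eqref{eq:length}, we get $\norm{v_n}_t^2\leq C|J_n|$ in both cases. The
tensor $\bU=v_1\circ\cdots\circ v_N$ is non-negative and equals $1$ on $Q$,
so
\[
w(Q)\leq\norm{\bU}_{\bW}^2\leq\kappa\bigl(t\norm{\bU}^2+q(\bU)\bigr)
\leq\kappa t\prod_n\norm{v_n}_t^2\leq C\kappa t|Q| .
\]
Finally, $\norm{\bY}_{\bW}^2\leq\sum_Qw(Q)|\bY|_Q^2$.
\end{proof}

From now on, the mode singled out is $n=1$. We say that $z\in\rset^{\cJ}$ is
\emph{$t$-regular} if $z=v_2\circ\cdots\circ v_N$ with $\norm{v_n}=1$ and
$q_n(v_n)\leq t$ for all $n\geq2$. Put $P=(2R)^{N-1}$.

\begin{lemma}\label{lem:basis}
Let $\cV=\rset^{I_1}\otimes\cV_2\otimes\cdots\otimes\cV_N$, where
$\cV_n\subset\rset^{I_n}$ has dimension at most $2R$. There is a set $\cZ$
of at most $P$ tensors $z$, each $t_z$-regular for some $t_z\geq\rho$, such
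that every $\bY\in\cV$ satisfies
\begin{equation}\label{eq:basis}
\bY=\sum_{z\in\cZ}(\bY z)\circ z,\qquad
q(\bY)=\sum_{z\in\cZ}q\bigl((\bY z)\circ z\bigr),\qquad
\en{\bY}^2=\sum_{z\in\cZ}t_z\norm{\bY z}_{t_z}^2 .
\end{equation}
Moreover, $\norm{\bY}_{\bW}^2\leq\Lambda\en{\bY}^2$ on $\cV$, with
$\Lambda=C\kappa P$.
\end{lemma}
\begin{proof}
Choose in each $\cV_n$ an orthonormal basis that diagonalizes $q_n$. Let
$\cZ$ be the product basis and set $t_z=\rho+\sum_{n\geq2}q_n(v_n)$. Terms
with different $z$ are orthogonal both for $\norm{\cdot}^2$ and for $q$,
which gives \eqref{eq:basis}. By Lemma~\ref{lem:windows},
$\norm{(\bY z)\circ z}_{\bW}^2\leq C\kappa t_z\norm{\bY z}_{t_z}^2$, and the
Cauchy--Schwarz inequality gives the last claim.
\end{proof}

For $\xi\in(0,1)$, call $\varphi\in\rset^{\cJ}$ \emph{$\xi$-simple} if it is
a combination of at most $(C/\xi)^{2N}$ indicators of boxes, with
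coefficients bounded by $C|\cI|$ in absolute value.

\begin{lemma}\label{lem:sampling}
Let $t,t'\geq\rho$, let $z$ be $t$-regular and let $y$ be $t'$-regular.
\begin{enumerate}[label=(\roman*)]
\item\label{it:s1} For every tensor $\bE$, there is a $\xi$-simple $\varphi$
such that, for all $\delta\in\rset^{I_1}$,
\[
\bigl|\ps{\bE}{\delta\circ(z-\varphi)}_{\bW}\bigr|
\leq\xi\sqrt{\kappa t}\,\norm{\bE}_{\bW}\norm{\delta}_t .
\]
\item\label{it:s2} For every $a\in\rset^{I_1}$, there is a $\xi$-simple
$\varphi$ such that, for all $\delta\in\rset^{I_1}$,
\[
\Bigl|\sum_{i,j}w_{ij}\,a_i\,\delta_i\,(y_jz_j-\varphi_j)\Bigr|
\leq\xi\kappa\sqrt{tt'}\,\norm{a}_{t'}\norm{\delta}_t .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\noindent\textbf{Reduction to step functions.} Average the factors of $z$
over the intervals $k$ generations below the $t$-windows, and those of $y$
over the intervals $k$ generations below the $t'$-windows. Call the results
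$\bar z$ and $\bar y$. Their entries are bounded by $1$. Changing one factor
at a time and using \eqref{eq:sobolev}, we get
\[
[z]_t+[\bar z]_t+[y]_{t'}+[\bar y]_{t'}\leq C,\qquad
[z-\bar z]_t+[y-\bar y]_{t'}\leq C2^{-k/2}.
\]
The forms to be approximated are $\ps{\bE}{\delta\circ z}_{\bW}$ and
$\ps{a\circ y}{\delta\circ z}_{\bW}$. By the Cauchy--Schwarz inequality and
\eqref{eq:trace}, replacing $(y,z)$ by $(\bar y,\bar z)$ costs at most half
of the allowed error, for some $k$ with $2^k\leq C/\xi^2$.

\noindent\textbf{Sampling.} Let $\norm{\cdot}_*$ be the Hilbert norm dual to
$\norm{\cdot}_t$. Consider at most $|\cI|$ linear forms $G_T$ and
non-negative numbers $\sigma_T,\nu_T$ such that
\begin{equation}\label{eq:maurey}
\norm{G_T}_*^2\leq\sigma_T\nu_T,\qquad\sum_T\sigma_T\leq C .
\end{equation}
Draw $T$ with probability $p_T$ proportional to $\sigma_T+1/|\cI|$. Then
$G_T/p_T$ has mean $\sum_TG_T$ and second moment at most $C\sum_T\nu_T$.
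Averaging independent copies shows that some combination of at most $C/\xi^2$
of the forms $G_T$, with coefficients at most $C|\cI|$, is within
$\frac\xi C(\sum_T\nu_T)^{1/2}$ of $\sum_TG_T$. The constant in the last
bound can be made as large as we wish by increasing the constant in the
number of copies.

\noindent\textbf{Proof of \ref{it:s1}.} Let $T$ range over the $t$-cells of
$\cJ$ and set $G_T(\delta)=\ps{\bE}{\delta\circ(\bar z\circledast\one_T)}_{\bW}$.
The Cauchy--Schwarz inequality and Lemma~\ref{lem:windows} give
\eqref{eq:maurey} with
\[
\sigma_T=|T|\,|\bar z|_T^2,\qquad
\nu_T=C\kappa t\sum_i\sum_{j\in T}w_{ij}E_{ij}^2 .
\]
Thus $\sum_T\nu_T=C\kappa t\norm{\bE}_{\bW}^2$. Take for $\varphi$ the
corresponding combination of the tensors $\bar z\circledast\one_T$. Each
cell $T$ is the union of at most $2^{k(N-1)}$ boxes on which $\bar z$ is
constant, so $\varphi$ is $\xi$-simple.

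\noindent\textbf{Proof of \ref{it:s2} for $t'\leq t$.} Apply the previous
step to $\bE=a\circ\bar y$, for which
$\norm{\bE}_{\bW}^2\leq C\kappa t'\norm{a}_{t'}^2$, and multiply the
resulting function entrywise by $\bar y$. The product is still $\xi$-simple,
because $\bar y$ is constant on each of the boxes just used.

\noindent\textbf{Proof of \ref{it:s2} for $t'>t$.} We now sample at the
scale of $y$. In this step, $J$ and $J'$ denote $t$-windows and $t'$-windows
of mode $1$, while $T'$ denotes a $t'$-cell of $\cJ$ and $T$ the $t$-cell
containing it. Set
\[
G_{T'}(\delta)=\sum_i\sum_{j\in T'}w_{ij}a_i\delta_i\bar y_j\bar z_j,\qquad
\sigma_{T'}=|T'|\,|\bar y|_{T'}^2,\qquad
x_J=\sum_{J'\subset J}|J'|\,|a|_{J'}^2 .
\]
Since $w\geq0$,
\[
|G_{T'}(\delta)|\leq|\bar y|_{T'}\,|\bar z|_T
\sum_J|\delta|_J\sum_{J'\subset J}w(J'\times T')\,|a|_{J'} .
\]
The Cauchy--Schwarz inequality and \eqref{eq:trace} at scale $t'$ give
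\[
\Bigl(\sum_{J'\subset J}w(J'\times T')|a|_{J'}\Bigr)^2
\leq x_J\sum_{J'\subset J}\frac{w(J'\times T')^2}{|J'|}
\leq C\kappa t'\,|T'|\,x_J\,w(J\times T').
\]
Apply the Cauchy--Schwarz inequality to the sum over $J$ and use
$[\delta]_t\leq C\norm{\delta}_t$. This gives \eqref{eq:maurey} with
\[
\nu_{T'}=C\kappa t'\,|\bar z|_T^2\sum_J\frac{x_J\,w(J\times T')}{|J|}.
\]
We sum first over $T'\subset T$, then use \eqref{eq:trace} at scale $t$:
\[
\sum_{T'}\nu_{T'}
=C\kappa t'\sum_T|\bar z|_T^2\sum_J\frac{x_J\,w(J\times T)}{|J|}
\leq C\kappa^2tt'\,[\bar z]_t^2\,[a]_{t'}^2
\leq C\kappa^2tt'\,\norm{a}_{t'}^2 .
\]
Each $T'$ is the union of at most $2^{k(N-1)}$ boxes on which both $\bar y$
and $\bar z$ are constant. The sampled combination of the tensors
$\bar y\circledast\bar z\circledast\one_{T'}$ is therefore the required
$\varphi$.
\end{proof}

We can now fix the parameters of the algorithm. Let
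\[
M=\left\lceil\frac{2R\kappa|\cI|(2+\max_n\alpha_n)}{\varepsilon\tau}\right\rceil,
\qquad S=H=\bigl\lceil(2R\kappa/\varepsilon)^{c_1}\bigr\rceil,\qquad
\gset=M^{-c_2}\mathbb{Z}\cap[-M^{c_2},M^{c_2}],
\]
where first $c_1$ and then $c_2$ are sufficiently large integers depending
only on $N$. Put $\varepsilon'=\varepsilon/(2N)$. The next proposition says
that a list computed without knowing $\bA$ contains a good substitute for
its $n$-th factor.

\begin{proposition}\label{prop:list}
Suppose that $\omega:=f(\bB)\in[\tau/4,1]$. Let $\bA$ be in $n$-normal form,
with $f(\bA)\leq2\omega$. Then replacing $\bA^{(n)}$ by a suitable element
of $\cL_n(\bB)$ increases $f$ by at most $\varepsilon'\omega$.
\end{proposition}
\begin{proof}
By symmetry, take $n=1$, and put $\bB$ in $1$-normal form. Let $\bZ$ be the
$|\cJ|\times R$ matrix with columns $a_r^{(2)}\circ\cdots\circ a_r^{(N)}$,
and define $\bZ_{\bB}$ in the same way from $\bB$. As a function of the
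first factor, the criterion is
\[
g(\bF)=\norm{\bX-\bF\bZ^\top}_{\bW}^2+\pi(\bF),
\]
where $\pi$ is the penalty, and $g$ is convex. The matrix
$\bF^\circ=\bA^{(1)}$ satisfies $g(\bF^\circ)\leq2\omega$. By
\eqref{eq:box}, $\bF^\circ$ and $\bB^{(1)}$ have entries in $[0,K]$. Apply
Lemma~\ref{lem:basis} with $\cV_n$ spanned by the columns of $\bA^{(n)}$ and
$\bB^{(n)}$, and set
\[
\bE=\bX-\bY_{\bB},\qquad\Gamma=32\Lambda R,\qquad
\theta=\frac{\varepsilon'}{54\Lambda R\Gamma}.
\]

\noindent\textbf{Step 1: rounding.} Call $\Phi$ an \emph{ideal model} at
$\bF$ if, up to an additive constant, it has the form \eqref{eq:model}, with
real parameters bounded by $M^C$ in place of parameters in $\gset$. The
number $K$ and the entries of $\bL_1$ and of the dictionary vectors are also
at most $M^C$, where $C$ does not depend on $c_2$. Round the parameters to
$\gset$, and add $RM^{-c_2}$ times the identity to $\Omega$ and $\Omega'$ to
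keep them positive semi-definite. This changes $\Phi$ by at most
$M^{C-c_2}$ on $[0,K]^{I_1\times R}$, and rounding a minimizer costs at most
the same amount. Since $\theta^2\omega\geq M^{-C}$, we can choose $c_2$ so
that, for every ideal model $\Phi$ at $\bF$, some child $\bF^+$ of $\bF$
satisfies
\begin{equation}\label{eq:child}
\Phi(\bF^+)\leq\min_{[0,K]^{I_1\times R}}\Phi+\theta^2\omega .
\end{equation}

Let $\bL'$ be the matrix, on $\rset^{\cJ}$, of the penalty of the modes
$2,\dots,N$. The scalar product of $\bF\bZ'^\top$ and $\bF'\bZ^\top$
associated with the energy is
\begin{equation}\label{eq:energy}
\bigl\langle\bF\bZ'^\top(\rho\,\mathrm{Id}+\bL')\bZ
+\bL_1\bF\bZ'^\top\bZ,\ \bF'\bigr\rangle .
\end{equation}
The penalty $\pi$ has the form \eqref{eq:model} with $\bV=0$, and with
$\Omega$ and $\Omega'$ equal to the diagonal parts of $\bZ^\top\bL'\bZ$ and
$\bZ^\top\bZ$. As functions of $\bF'$, the quantities $\pi(\bF')$,
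$\en{(\bF'-\bF)\bZ^\top}^2$ and $\en{\bF'\bZ^\top-\bY_{\bB}}^2$ are
therefore ideal models at $\bF$, each using at most $2R$ dictionary vectors.

\noindent\textbf{Step 2: the first generation.} Take
$\Phi(\bF')=\en{\bF'\bZ^\top-\bY_{\bB}}^2+\pi(\bF')$. By \eqref{eq:dist},
$\Phi(\bF^\circ)\leq14R\omega$. Hence the zero matrix has a child $\bF_0$
with $\Phi(\bF_0)\leq15R\omega$, and Lemma~\ref{lem:basis} gives
\[
g(\bF_0)\leq2\norm{\bE}_{\bW}^2+2\Lambda\Phi(\bF_0)\leq\Gamma\omega .
\]

\noindent\textbf{Step 3: approximation of the gradient.} Let
$\bF\in[0,K]^{I_1\times R}$ satisfy $g(\bF)\leq\Gamma\omega$, and put
$\bD=\bF\bZ^\top-\bY_{\bB}$. By \eqref{eq:dist},
\begin{equation}\label{eq:diam}
\en{\bD}^2\leq8R\Gamma\omega,\qquad
\en{(\bF^\circ-\bF)\bZ^\top}^2\leq8R\Gamma\omega .
\end{equation}
For $\Delta\in\rset^{I_1\times R}$ and $y,z\in\cZ$, set
$\delta_z=\Delta\bZ^\top z$ and
$a_y=\bD y=\bF\bZ^\top y-\bB^{(1)}\bZ_{\bB}^\top y$. By \eqref{eq:basis},
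\[
G(\Delta):=\ps{\bX-\bF\bZ^\top}{\Delta\bZ^\top}_{\bW}
=\sum_z\ps{\bE}{\delta_z\circ z}_{\bW}
-\sum_{y,z}\ps{a_y\circ y}{\delta_z\circ z}_{\bW}.
\]
Lemma~\ref{lem:sampling} provides $\xi$-simple functions $\varphi_z$ and
$\varphi_{y,z}$ for these terms, independently of $\Delta$. Define
\[
\bV=\sum_z\Bigl((w\circledast\bE)\varphi_z
-\sum_ya_y\circledast(w\varphi_{y,z})\Bigr)(\bZ^\top z)^\top .
\]
Each $a_y$ is a combination of the columns of $\bF$ and $\bB^{(1)}$. So each
column of $\bV$ is a combination of at most $3RP^2(C/\xi)^{2N}$ vectors from
\eqref{eq:dict}. Adding the errors and using the last identity in
\eqref{eq:basis}, we obtain
\begin{equation}\label{eq:grad}
|G(\Delta)-\ps{\bV}{\Delta}|
\leq\xi\kappa P\bigl(\norm{\bE}_{\bW}+\en{\bD}\bigr)\en{\Delta\bZ^\top}
\leq\theta\sqrt\omega\,\en{\Delta\bZ^\top},
\end{equation}
where we chose $\xi=\theta/(\kappa P(1+\sqrt{8R\Gamma}))$. Since
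$1/\xi\leq(2R\kappa/\varepsilon)^C$, the coefficients are at most $M^C$, and
the number of vectors is at most $S-2R$ for large $c_1$.

\noindent\textbf{Step 4: descent.} By Steps 1 and 3, the function
\[
\Phi(\bF+\Delta)=\norm{\bX-\bF\bZ^\top}_{\bW}^2-2\ps{\bV}{\Delta}
+2\Lambda\en{\Delta\bZ^\top}^2+\pi(\bF+\Delta)
\]
is an ideal model at $\bF$. We compare it with
\[
g(\bF+\Delta)=\norm{\bX-\bF\bZ^\top}_{\bW}^2-2G(\Delta)
+\norm{\Delta\bZ^\top}_{\bW}^2+\pi(\bF+\Delta).
\]
By \eqref{eq:grad}, the linear terms differ by at most
$\theta^2\omega+\en{\Delta\bZ^\top}^2$. Lemma~\ref{lem:basis} then gives
\[
g(\bF+\Delta)-\theta^2\omega\leq\Phi(\bF+\Delta)
\leq g(\bF+\Delta)+\theta^2\omega+3\Lambda\en{\Delta\bZ^\top}^2 .
\]
Bound the minimum in \eqref{eq:child} by the value at
$\Delta=\theta(\bF^\circ-\bF)$. By \eqref{eq:diam} and the convexity of $g$,
some child $\bF^+$ satisfies
\begin{align*}
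g(\bF^+)&\leq(1-\theta)g(\bF)+\theta g(\bF^\circ)
+(3+24\Lambda R\Gamma)\theta^2\omega\\
&\leq(1-\theta)g(\bF)+\theta\bigl(g(\bF^\circ)+\varepsilon'\omega/2\bigr).
\end{align*}
In particular $g(\bF^+)\leq\Gamma\omega$, so Steps 3 and 4 can be repeated.
Starting from $\bF_0$, after
$\lceil\theta^{-1}\log(2\Gamma/\varepsilon')\rceil$ generations we reach a
matrix at which $g\leq g(\bF^\circ)+\varepsilon'\omega$. This number of
generations is less than $H$ for large $c_1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Lemma~\ref{lem:kappa}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the start of each iteration, $\omega=f(\bB)$ lies in $[\tau/4,1]$. Take a
global minimizer of $f$. For $n=1,\dots,N$ in turn, put it in $n$-normal
form and replace its $n$-th factor by the matrix $\bF_n\in\cL_n(\bB)$ of
Proposition~\ref{prop:list}. The proposition applies each time, because the
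criterion stays below $f_*+N\varepsilon'\omega\leq2\omega$. The final
factorization is $(\widehat\bF_1,\dots,\widehat\bF_{N-1},\bF_N)$, which is
one of those examined by the algorithm. The next iterate $\bB^+$ therefore
satisfies
\[
f(\bB^+)\leq f_*+\tfrac\varepsilon2f(\bB).
\]
After $k$ iterations, the criterion is at most
$f_*/(1-\varepsilon/2)+2^{-k}f(0)\leq(1+\varepsilon)f_*+2^{-k}f(0)$. Thus
\eqref{eq:guarantee} holds under either stopping rule.

A dictionary has at most $CR|\cI|^2$ elements and $|\gset|\leq M^C$. So a
matrix has at most $M^{C(RS+R^2)}$ children, and an iteration examines at
most $M^{CH(RS+R^2)}$ factorizations. Each child is obtained from a convex
quadratic program with rational data, and such programs can be solved
exactly in polynomial time \cite{KTK}. Bit lengths do not accumulate, since
all the children have entries in $\gset$. The definitions of $M$, $S$ and
$H$ now give \eqref{eq:time}. The algorithm does not need to know $\rho$.
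\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The definition of the windows and the identities \eqref{eq:basis} do not use
the finiteness of $\kappa$.

\noindent\textbf{Proof of \ref{it:eta}.} Clearly $\rho\leq\eta\leq1$. If a
cylinder is missing, its indicator shows that $\eta=0$. Otherwise,
$\norm{\cdot}_{\bW}^2+q$ is positive definite, since $q$ vanishes only on
the tensors that are constant on each cylinder. Assume that we are in this
case.

Let $t>0$ and let $Q=\prod_nJ_n$ be a $t$-cell. If $J_n=\iseg{1,I_n}$, let
$v_n=\one$. Otherwise, let $v_n$ have entries
$\operatorname{dist}(i,\mathbb{Z}\setminus J_n)/|J_n|$. Then
$\norm{v_n}^2\geq|J_n|/C$ and $\norm{\nabla v_n}^2\leq2/|J_n|$. By
\eqref{eq:length}, the tensor $\bU=v_1\circ\cdots\circ v_N$ satisfies
$0\leq\bU\leq\one_Q$, $\norm{\bU}^2\geq|Q|/C$ and
$q(\bU)\leq C_1t\norm{\bU}^2$, where $C_1$ depends only on $N$. Choosing
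$t=\eta/(2C_1)$, we get
\[
w(Q)\geq\norm{\bU}_{\bW}^2\geq\eta\norm{\bU}^2/2\geq\eta|Q|/C .
\]
For any tensor $\bD$, let $\bar\bD$ be its average over the $t$-cells. The
one-dimensional Poincar\'e inequality, applied in each mode, gives
$\norm{\bD-\bar\bD}^2\leq q(\bD)/t$. Hence
\[
\eta\norm{\bar\bD}^2\leq C\norm{\bar\bD}_{\bW}^2
\leq C\bigl(\norm{\bD}_{\bW}^2+q(\bD)/t\bigr).
\]
It follows that $\norm{\bD}^2\leq C\eta^{-2}(\norm{\bD}_{\bW}^2+q(\bD))$.

\noindent\textbf{Proof of \ref{it:patch}.} We first show that, for
$\bD=\bY_{\bA}-\bY_{\bA'}$,
\begin{equation}\label{eq:osc}
\sum_Q\osc_Q(\bD)^2\leq CP\,q(\bD)/\alpha ,
\end{equation}
where $Q$ ranges over the patches. By \eqref{eq:basis} and the
Cauchy--Schwarz inequality, it suffices to prove this without the factor $P$
for $\bU=v_1\circ\cdots\circ v_N$ with unit vectors $v_n$ of any sign. Let
$x$ be the largest value of $\norm{\nabla v_n}$ over the penalized modes, so
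that $q(\bU)\geq\alpha x^2$.

If $u$ is the restriction of a penalized factor $v_n$ to an interval $J$ of
the partition, then
$\max_iu_i^2\leq\norm{u}^2/h+\sum_i|u_{i+1}^2-u_i^2|
\leq\norm{u}^2/h+2\norm{u}\norm{\nabla u}$. Also
$\osc_J(v_n)^2\leq2h\norm{\nabla u}^2$. Summing over $J$ gives
\[
\sum_J|v_n|_J^2\leq\frac1h+2x,\qquad
\sum_J\osc_J(v_n)^2\leq\min\Bigl\{2hx^2,\ 4\Bigl(\frac1h+2x\Bigr)\Bigr\}.
\]
In addition, $\sum_J|v_n|_J^2\leq1$ in every mode. For $Q=\prod_nJ_n$, we
have
$\osc_Q(\bU)\leq\sum_n\osc_{J_n}(v_n)\prod_{n'\neq n}|v_{n'}|_{J_{n'}}$.
Only penalized modes $n$ contribute, and each product contains a second
penalized mode. Therefore
\[
\sum_Q\osc_Q(\bU)^2\leq N^2\Bigl(\frac1h+2x\Bigr)
\min\Bigl\{2hx^2,\ 4\Bigl(\frac1h+2x\Bigr)\Bigr\}\leq36N^2x^2 ,
\]
as one sees by separating the cases $x\leq1/h$ and $x>1/h$. This proves
\eqref{eq:osc}.

Let $N_+$ be the number of penalized modes, so that
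$h^{N_+}\leq|Q|\leq Ch^{N_+}$. On each patch,
$|\bD|_Q^2\leq2\min_{i\in Q}D_i^2+2\osc_Q(\bD)^2$. Bounding the minimum by
the $w$-weighted average, and then by the uniform average, we obtain
\[
\norm{\bD}^2\leq Ch^{N_+}\Bigl(\frac{\norm{\bD}_{\bW}^2}m
+\frac{Pq(\bD)}\alpha\Bigr),\qquad
\norm{\bD}_{\bW}^2\leq C\beta m\Bigl(\frac{\norm{\bD}^2}{h^{N_+}}
+\frac{Pq(\bD)}\alpha\Bigr).
\]
The first inequality gives $h^{-N_+}\leq CP(1/m+1/\alpha)\rho$. Inserting
this in the second gives $\kappa\leq CP\beta(1+m/\alpha)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor:images}}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the $3$-colorability of a graph on $p$ vertices. This problem
is NP-complete, and it cannot be solved in time $2^{o(p)}$ under the
exponential time hypothesis \cite{IPZ}. For
$\bY=\sum_{r=1}^3a_r\circ b_r$ with $a_r,b_r\in\rset_+^p$, set
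\[
\Psi(\bY)=\sum_v(Y_{vv}-1)^2+\sum_{u\sim v}Y_{uv}^2 ,
\]
where the last sum is over ordered pairs of adjacent vertices. The
indicators of the classes of a proper coloring give $\Psi=0$. Conversely,
suppose that $\Psi(\bY)<1/36$. Then $Y_{vv}>1/2$, and we give $v$ a color
$r$ such that $a_{v,r}b_{v,r}\geq1/6$. Two adjacent vertices with the same
color would have $Y_{uv}Y_{vu}\geq1/36$, which is impossible. So
$\Psi\geq1/36$ everywhere if the graph is not $3$-colorable.

\noindent\textbf{Proof of \ref{it:h1}.} Take a square grid of even side at
least $2p$, and represent the vertex $v$ by the index $2v-1$. Observe the
entries that appear in $\Psi$, with value $1$ on the diagonal and $0$ on the
edges. Also observe a zero at every position whose two indices are even. The
mask has the required form and $\norm{\bX}_{\bW}^2=p$. We have $f_*=0$ if
the graph is $3$-colorable, and $f_*\geq1/36$ otherwise. For a side
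polynomial in $p$, we have $|\cI|^\gamma>36p$, and then \eqref{eq:hard}
separates the two cases.

\noindent\textbf{Proof of \ref{it:h2}.} Take $I_1=I_2=2p\ell$. Represent $v$
by an interval $J_v$ of length $\ell$, followed by a gap of length $\ell$.
Observe ones on the blocks $J_v\times J_v$ and zeros on the blocks
$J_u\times J_v$ with $u\sim v$. Then $\norm{\bX}_{\bW}^2=p\ell^2$.

Given a proper coloring, extend the indicator of each class linearly across
the gaps. The resulting vectors satisfy $\norm{a_r}^2\leq2p\ell$ and
$\norm{\nabla a_r}^2\leq p/\ell$. The matrix $\sum_ra_r\circ a_r$ fits the
data exactly, so $f_*\leq12\alpha p^2$. If the graph is not $3$-colorable,
take any factorization, and draw one row and one column uniformly and
independently in each $J_v$. The mean of $\Psi$ on the selected submatrix is
$\norm{\bX-\bY_{\bA}}_{\bW}^2/\ell^2$, so $f_*\geq\ell^2/36$.

Choose $\ell$ polynomial in $p$ such that
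$|\cI|^\gamma\geq4800(1+\alpha)p^4$. For a $3$-colorable graph, each term on
the right of \eqref{eq:hard} is then at most $\ell^2/100$, so the two cases
are again separated.

For the last assertion, use the same instance with $\alpha=1$, $\ell=40p$,
$\varepsilon=1$ and $\tau=1/(100p)$. For a $3$-colorable graph, the
right-hand side of \eqref{eq:guarantee} is at most $40p^2<\ell^2/36$.
Lemma~\ref{lem:kappa}\ref{it:patch} with a single patch gives
$\kappa=O(|\cI|)=O(p^4)$. An exponent $O(\kappa^{1/5})$ would thus decide
$3$-colorability in time $2^{O(p^{4/5}\log p)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:images}]
Suppose first that the observed values are constant on each cylinder. Since
at most one mode is unpenalized, extending them as constants gives a
non-negative tensor of rank at most one, at which $f=0$. We return it.

Otherwise, two observed entries of the same cylinder differ by at least $1$.
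For any $\bA$, either one of the two residuals is at least $1/4$ in absolute
value, or $\bY_{\bA}$ varies by at least $1/2$ between these entries. In the
second case, the Cauchy--Schwarz inequality along a shortest lattice path
gives $q(\bY_{\bA})\geq\alpha/(4|\cI|)$. Hence
\[
f_*\geq\min\Bigl\{\frac1{16},\frac{\alpha}{4R|\cI|}\Bigr\}=:f_0 .
\]
As $\norm{\bX}_{\bW}^2\leq V^2|\cI|$, it remains to apply
Theorem~\ref{thm:main} with accuracy $\varepsilon/2$, with
$\tau=\varepsilon f_0/(2V^2|\cI|)$, and with the bound on $\kappa$ from
Lemma~\ref{lem:kappa}\ref{it:patch}.
\end{proof}

\end{document}
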